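\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{IDS: A Direct Correctness Proof for Incremental Learning of Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the IDS algorithm of Sindhu and Meinke constructs the canonical deterministic finite automaton (DFA) for its target once its inputs form a live complete set. One argument covers the prefix free and prefix closed versions. It needs no simulation by Angluin's ID algorithm, no theory of minimal automata and no isomorphism with the target. We also examine a shortcut in the published pseudocode that skips the construction of a hypothesis. On its most natural reading the shortcut makes the theorem false, and we give a condition under which it is safe.
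\end{abstract}

\begin{IEEEkeywords}
Automata learning, incremental learning, membership queries, live complete set, learning in the limit.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

Automata learning is used in software engineering to obtain a finite model of a black box, which can then be model checked or used to generate tests \cite{Peled}, \cite{MS11}. For large systems it helps if the learner is \emph{incremental}: it offers a hypothesis after every observation, carries its work forward from one hypothesis to the next, and converges in the sense of Gold \cite{Gold67}.

The \emph{incremental distinguishing sequences} algorithm (IDS) of Sindhu and Meinke \cite{SM} is such a learner for DFA. The main result about it is the Correctness Theorem \cite[Theorems 3 and 5]{SM}. This says that if the input strings, together with the empty string, reach every live state of the target, then IDS terminates and its last hypothesis is a minimum state DFA for the target language.

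In this paper we prove the theorem directly. IDS attaches a finite set $E(w)$, called a row, to each of finitely many strings $w$, and uses these rows as states. The formula for $E(w)$ makes sense for \emph{every} string, whether the algorithm has met it or not. We show that
\begin{center}
\emph{after reading any string $w$, the hypothesis is in state $E(w)$.}
\end{center}
The row $E(w)$ records whether $w$ is in the target language, so the hypothesis accepts that language. Any DFA for the language must send strings with different rows to different states, so the hypothesis is as small as possible.

One qualification is necessary. Like the proof in \cite{SM}, ours concerns the automaton constructed from the final rows. The pseudocode of \cite{SM} also allows this construction to be skipped when the latest input is ``consistent'' with the previous hypothesis. That term is not defined there, and the proof does not consider this branch. If it means only that the latest input is classified correctly, then the theorem fails for a target with three states. We give the counterexample and a repair.

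Section \ref{prel} fixes notation and describes the algorithm. Section \ref{corr} contains the correctness proof. Section \ref{perf}, on which that proof does not depend, counts queries and treats the shortcut. Section \ref{concl} concludes.

\subsection{Related Work}

IDS is an incremental form of Angluin's ID algorithm \cite{Angluin81}, as is the earlier IID algorithm of Parekh, Nichitiu and Honavar \cite{Parekh}. The underlying ideas of refining a partition by experiments, and of using table rows as states, go back to Moore \cite{Moore} and Gold \cite{Gold72}.

The proof in \cite{SM} aligns the two loop counters of IDS by a re-indexing function. It then shows by a doubly nested induction that some run of ID simulates the given run of IDS, and finally quotes the correctness of ID \cite[Theorem 3]{Angluin81}. The prefix closed case is left as an exercise. Sindhu \cite{Sindhu20} uses the same reduction to ID for families of DFA. We use neither the simulation nor Angluin's theorem.

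The closest work, and the shortest treatment of ID that we know, is the categorical framework of van Heerdt, Sammartino and Silva \cite[Theorem 17(1) and Section 4.2]{CALF}. With the category theory removed, their argument runs as follows. Take the target to be Nerode's minimal automaton, whose states accept pairwise different languages, and suppose that the given strings reach all of its states. Construct a homomorphism from the target onto the hypothesis. Show that it is injective, since a homomorphism preserves the language of each state, and conclude that it is an isomorphism. To obtain the theorem for IDS from this, one must still deal with a dead state that no input reaches, with the extra states and default transitions of IDS, and with termination.

Our proof works with the target as it is given, and omits the minimal automaton, the injectivity argument and the isomorphism. The two ideas that remain are not new. Tracking a run by its rows is the induction used by Angluin \cite{Angluin87} for the strings of an L* table. It is extended in \cite[Proposition 18]{CALF} to strings whose prefixes all reach represented states, in order to show that counterexamples make progress. The lower bound on the number of states is the easy observation behind the Myhill--Nerode theorem \cite{Nerode}, and is also used for L* in \cite{Angluin87}; see \cite{Lean} for a recent machine checked analysis of L*. Our contribution is to show that these two steps, both proved below, are enough for both versions of IDS.

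\section{Preliminaries}\label{prel}

\subsection{Notation and Concepts for DFA}

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We write $\mathit{Pref}(U)$ for the set of prefixes of strings in $U$, and $\oplus$ for symmetric difference. Every DFA has a total transition function. For a DFA $B$ and a string $w\in\Sigma^*$, we write $B[w]$ for the state that $B$ reaches from its initial state on reading $w$.

A state is \emph{live} if an accepting state can be reached from it, and \emph{dead} otherwise. A set $P\subseteq\Sigma^*$ is \emph{live complete} for $B$ if every live state of $B$ equals $B[\alpha]$ for some $\alpha\in P$. As in \cite{SM}, a DFA is \emph{canonical} for a language if it accepts that language and no DFA with fewer states does so.

Throughout, $A$ is the target DFA and $L$ is its language. We do not assume that $A$ is canonical. The learner may ask \emph{membership queries} of the form ``is $w\in L$?''.

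\subsection{The IDS Algorithm}

IDS maintains a growing finite set $V$ of \emph{distinguishing strings}, with $\lambda\in V$. For the current value of $V$, we define the \emph{row} of an arbitrary string $w$ by
\begin{equation}\label{row}
E(w)=\{v\in V : wv\in L\}.
\end{equation}
For every DFA $B$ accepting $L$, and all $u,w\in\Sigma^*$,
\begin{equation}\label{same}
B[u]=B[w]\quad\Longrightarrow\quad E(u)=E(w),
\end{equation}
because $B[u]=B[w]$ gives $B[uv]=B[wv]$ for every $v$.

The algorithm also uses a symbol $d_0\notin\Sigma^*$ as a name for a dead state. We put $d_0w=d_0$ for all strings $w$, so that (\ref{row}) gives $E(d_0)=\emptyset$.

Algorithm \ref{ids} presents both versions of IDS, and Algorithm \ref{build} constructs the hypotheses. We call iteration $t$ of the outer loop \emph{stage} $t$. A stored row is computed from (\ref{row}) when it is created and is updated whenever $V$ grows, so it always agrees with (\ref{row}).

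\begin{algorithm}
\textbf{Input:} strings $s_1,\ldots,s_l$, and membership queries for $L$.\\
\textbf{Output:} DFA $M_0,\ldots,M_l$.

\smallskip
Set $V=\{\lambda\}$. For $t=0,\ldots,l$ do the following.
\begin{enumerate}
\item Set $P_t=\{\lambda,s_1,\ldots,s_t\}$ in the \emph{prefix free} version, and $P_t=\mathit{Pref}(\{\lambda,s_1,\ldots,s_t\})$ in the \emph{prefix closed} version. Set $P'_t=P_t\cup\{d_0\}$ and $T_t=P_t\cup P_t\Sigma$.
\item Query and store the row of each new string in $T_t$.
\item \textbf{While} there are $\alpha,\beta\in P'_t$ and $b\in\Sigma$ with $E(\alpha)=E(\beta)$ and $E(\alpha b)\neq E(\beta b)$: choose such a triple and some $\gamma\in E(\alpha b)\oplus E(\beta b)$, add $b\gamma$ to $V$, and update the row of each $u\in T_t$ by asking whether $ub\gamma\in L$.
\item Construct $M_t$ by Algorithm \ref{build}.
\end{enumerate}
\caption{\textbf{IDS}, after \cite[Algorithms 2 and 3]{SM}}\label{ids}
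\end{algorithm}

\begin{algorithm}
The states of $M_t$ are the rows of the strings in $T_t$. The initial state is $E(\lambda)$. A state is accepting if it contains $\lambda$. For each $b\in\Sigma$:
\begin{enumerate}
\item[(a)] a state equal to $E(\alpha)$ for some $\alpha\in P'_t$ moves on $b$ to $E(\alpha b)$;
\item[(b)] any other state moves on $b$ to $\emptyset$.
\end{enumerate}
If rule (b) is used and $\emptyset$ is not yet a state, then it is added. It falls under rule (a) with $\alpha=d_0$.
\caption{\textbf{Hypothesis Construction}, after \cite[Algorithm 4]{SM}}\label{build}
\end{algorithm}

\subsection{Differences from the Published Pseudocode}

Apart from dropping counters and writing $P_t$ and $T_t$ in closed form, our presentation differs from \cite{SM} in three places.
\begin{enumerate}
\item In \cite{SM} a separate clause puts self loops on the state $\emptyset$. This is rule (a) with $\alpha=d_0$.
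\item The addition of $\emptyset$ when rule (b) needs it is implicit in \cite{SM}. It plays no part in the Correctness Theorem, where rule (b) is never used.
\item We construct $M_t$ at every stage. The shortcut that skips this step is treated in Section \ref{reuse}. It has no effect on steps 1--3, which never consult a hypothesis.
\end{enumerate}

\section{Correctness of the IDS Algorithm}\label{corr}

Everything in this section holds for both versions of IDS, and for all choices made in step 3. We first check that the hypotheses are automata and that the algorithm stops.

\begin{proposition}\label{defined}
When the loop in step 3 exits, Algorithm \ref{build} defines a DFA.
\end{proposition}
\begin{IEEEproof}
The exit condition says exactly that rule (a) does not depend on the choice of $\alpha$. Its result $E(\alpha b)$ is a state, since either $\alpha b\in T_t$, or $\alpha=d_0$ and the transition is a self loop. Rule (b) covers the remaining states.
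\end{IEEEproof}

\begin{proposition}\label{stops}
IDS terminates on every finite input sequence.
\end{proposition}
\begin{IEEEproof}
In step 3, exactly one of $\alpha b\gamma$ and $\beta b\gamma$ lies in $L$. So once $b\gamma$ has joined $V$, the rows of $\alpha$ and $\beta$ differ for ever. Each pair from the finite set $P'_t$ is therefore chosen at most once.
\end{IEEEproof}

We can now prove the main result. Since $\{\lambda,s_1,\ldots,s_l\}\subseteq P_l$ in both versions, the case $t=l$ gives both Correctness Theorems of \cite{SM}.

\begin{theorem}[Correctness Theorem]\label{main}
IDS terminates on $s_1,\ldots,s_l$. For every $t\leq l$ such that $P_t$ is live complete for $A$, the hypothesis $M_t$ is canonical for $L$.
\end{theorem}
\begin{IEEEproof}
Termination is Proposition \ref{stops}. Take $V$ as it is at the end of stage $t$. For every $w\in\Sigma^*$ there is an $\alpha\in P'_t$ such that
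\begin{equation}\label{rep}
E(\alpha)=E(w),\qquad E(\alpha b)=E(wb)\ \text{ for all }b\in\Sigma.
\end{equation}
Indeed, if $A[w]$ is live, choose $\alpha\in P_t$ with $A[\alpha]=A[w]$. Then also $A[\alpha b]=A[wb]$, and (\ref{same}) applies. If $A[w]$ is dead, choose $\alpha=d_0$. Then all the rows in (\ref{rep}) are empty.

\emph{The language.} By (\ref{rep}) and rule (a), if $M_t$ is in state $E(w)$ then it moves on $b$ to $E(wb)$. It starts in $E(\lambda)$, so by induction on the length of $w$,
\begin{equation}\label{run}
M_t[w]=E(w)\qquad\text{for all }w\in\Sigma^*.
\end{equation}
Thus $M_t$ accepts $w$ if and only if $\lambda\in E(w)$, that is, if and only if $w\in L$.

\emph{The size.} By (\ref{rep}), rule (b) is never used, so every state of $M_t$ is the row of a string. Choose one such string for each state. By (\ref{same}), these strings lead any DFA $B$ accepting $L$ to pairwise different states. So $B$ has at least as many states as $M_t$.
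\end{IEEEproof}

A reader who takes ``canonical'' to include uniqueness up to isomorphism needs no further theory. Let $B$ be any canonical DFA for $L$. By (\ref{same}) and (\ref{run}), the rule $B[w]\mapsto E(w)$ maps the reachable states of $B$ onto the states of $M_t$, respecting the initial state, acceptance and transitions. The two automata have equally many states, so this is an isomorphism.

Learning in the limit follows at once.

\begin{corollary}\label{limit}
If $P_t$ is live complete for $A$, then every later hypothesis equals $M_t$. In particular, on any enumeration of $\Sigma^*$ the hypotheses are eventually constant and canonical for $L$.
\end{corollary}
\begin{IEEEproof}
By (\ref{rep}) and the exit condition at stage $t$, we have $E(u)=E(w)\Rightarrow E(ub)=E(wb)$ for all $u,w\in\Sigma^*\cup\{d_0\}$ and $b\in\Sigma$. So $V$ never grows again. Live completeness persists, so by (\ref{run}) every later hypothesis has the same states $E(w)$ and the same transitions. For the last claim, delete the unreachable states of $A$, which does not change $L$. An enumeration reaches all remaining states after finitely many strings.
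\end{IEEEproof}

\section{Performance Analysis}\label{perf}

\subsection{Number of Queries}

Counting rows instead of pairs gives the familiar form of query bound for ID \cite{Angluin81}, whatever the order of the inputs.

\begin{proposition}
If $A$ has $n$ live states, then IDS asks at most $(n+1)(|\Sigma|+1)|P_l|$ membership queries in total.
\end{proposition}
\begin{IEEEproof}
A string leading to a dead state has the empty row. So by (\ref{same}), the number of different rows on $P'_t$ always lies between $1$ and $n+1$. This number never decreases, and each pass through step 3 increases it. Hence there are at most $n$ passes in the whole run, and $|V|\leq n+1$. One query is asked for each pair in $T_l\times V$, and $|T_l|\leq(|\Sigma|+1)|P_l|$.
\end{IEEEproof}

\subsection{Reusing the Previous Hypothesis}\label{reuse}

Lines 38--40 of \cite[Algorithm 2]{SM} save work by repeating the previous output when $s_t$ passes a consistency test. The outputs are then $H_0=M_0$ and, for $t\geq1$,
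\[
H_t=\begin{cases}H_{t-1}&\text{if the test succeeds at stage }t,\\ M_t&\text{otherwise.}\end{cases}
\]
The proof of \cite[Theorem 3]{SM} reads the states and transitions of the last output from the final rows, and so takes $H_l$ to be $M_l$. Whether this is justified depends on the test.

\begin{proposition}\label{shortcut}
The following hold for both versions of IDS.
\begin{enumerate}
\item[(i)] Suppose the test is that $H_{t-1}$ and $A$ agree on whether to accept $s_t$. Then $H_l$ can accept the wrong language even though $\{\lambda,s_1,\ldots,s_l\}$ is live complete.
\item[(ii)] Suppose the test is that $V$ did not grow at stage $t$, and that every string in $P_t$ has the row of some string in $P_{t-1}$. Then $H_t=M_t$ for all $t$, so Theorem \ref{main} and Corollary \ref{limit} hold for the outputs $H_t$.
\item[(iii)] For any test, if $P_r$ is live complete and the construction is not skipped at stage $r$, then $H_t$ is canonical for $L$ for all $t\geq r$.
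\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Let $\Sigma=\{a\}$ and $L=\{\lambda,a\}$. Let $A$ have transitions $q_0\to q_1\to q_2\to q_2$, with $q_0$ initial and $q_0,q_1$ accepting. Take $l=1$ and $s_1=a$, so that $\{\lambda,s_1\}$ is live complete and prefix closed. At stage $0$ we have $E(\lambda)=E(a)=\{\lambda\}$. The two elements $\lambda,d_0$ of $P'_0$ have different rows, so step 3 does nothing, and $H_0$ is a single accepting state with a self loop. Both $H_0$ and $A$ accept $a$. Hence $H_1=H_0$, which accepts $aa\notin L$.

(ii) Suppose the test succeeds at stage $t$. Each $\alpha\in P_t$ has the row of some $\beta\in P_{t-1}$, and the exit condition gives $E(\alpha b)=E(\beta b)$ for all $b$. The old rows are unchanged, and the new strings contribute no new state and no new instance of rule (a). So $M_t=M_{t-1}$, and the claim follows by induction on $t$.

(iii) We have $H_t=M_j$ for some $j$ with $r\leq j\leq t$. Since $P_r\subseteq P_j$, Theorem \ref{main} applies to $M_j$.
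\end{IEEEproof}

\section{Conclusions}\label{concl}

We have proved the Correctness Theorem for both versions of IDS from the definitions alone. Once the inputs are live complete, the hypothesis computes the row of every string, and this settles both its language and its size. The proof of canonicity uses only the exit condition of the refinement loop, live completeness, and the presence of $\lambda$ in $P_t$ and $V$. The history of the run is irrelevant, which is why no simulation is needed. For the same reason the argument applies to ID itself, which performs a single refinement on a given live complete set. An implementation of IDS should either construct the hypothesis at every stage or use a test such as that of Proposition \ref{shortcut}(ii).

\end{document}
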